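# On a weighted count of balls and its application to enclosing an intersection of arbitrarily many balls with randomly perturbed radii

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck proved that if $p\le n-1$ balls in $\mathbb R^n$ have a common interior point, then a convex quadratic program over the unit simplex yields the smallest ball enclosing their intersection. The bound was later raised to $p\le n$, and for unrestricted $p$ the problem is NP-hard. We replace $p$ by a weighted count, in which the weight of a ball is a Gaussian function of its slack. We then multiply the $i$-th radius by $e^{\sigma\xi_i}$, where the $\xi_i$ are independent standard Laplace variables and $\sigma=c/\sqrt{n\ln n}$. If $c>1/2$, then with probability tending to one as $n\to\infty$, either the perturbed intersection has empty interior or the program yields its smallest enclosing ball. This holds uniformly in the number of balls, their centers and their radii. The constant $1/2$ is sharp: for $c<1/2$ the program fails on suitable families with probability tending to one. For rational $c<1/2$, no polynomial-time algorithm solves the perturbed problem on all families unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

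**Keywords** Smallest enclosing ball · Chebyshev center · Nonconvex quadratic optimization · Exact relaxations · Smoothed analysis

## 1 Introduction

Enclosing a convex set in a small ball is a basic step in estimation: the center serves as an estimate and the radius bounds its error. When the set is described by distance measurements, it is itself an intersection of balls, and one meets the following problem.

**Main problem:** Given balls $B(a_i,r_i)\subseteq\mathbb R^n$, $i=1,\dots,p$, whose intersection $\Omega$ has nonempty interior, find the smallest ball containing $\Omega$. Its radius is denoted by $r^*$.

Beck [2] associated with this problem the convex quadratic program

$$
V=\min_{\lambda\in\Delta_p}q(\lambda),\qquad q(\lambda)=\Big\|\sum_{i=1}^p\lambda_ia_i\Big\|^2-\sum_{i=1}^p\lambda_i(\|a_i\|^2-r_i^2). \tag{1}
$$

If $\lambda$ is optimal and $y=\sum_i\lambda_ia_i$, then $B(y,\sqrt V)$ contains $\Omega$. We call (1) *exact* if this is the smallest such ball.

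Beck proved exactness for $p\le n-1$ [2, Theorem 3.2] and afterwards for $p\le n$ [3]. Rank conditions that allow more balls were given by Wang and Xia [19] for the underlying maximization problem, and by Nguyen and Nguyen [13] for the main problem. Each of these hypotheses forces the centers into a hyperplane. Xia, Yang and Wang [20] showed that the general problem is NP-hard. They also gave an approximation bound for (1), and polynomial algorithms when $n$ or $p-n$ is fixed.

Some hypothesis is therefore needed, but we show that it need not limit the number of balls or the position of their centers. In high dimension a slight random perturbation of the radii is enough. Fix the centers and *nominal radii* $\bar r_i>0$, and let

$$
r_i=\bar r_i\,e^{\sigma\xi_i},\qquad i=1,\dots,p. \tag{2}
$$

Suppose that the $\xi_i$ are independent with the Laplace density $\frac12e^{-|t|}$, and that $\sigma=c/\sqrt{n\ln n}$ for a constant $c>0$. We prove the following about the perturbed family.

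(i) If $c>1/2$, the probability that $\Omega$ has nonempty interior and (1) is not exact is
$$O\big(n^{-1/2+1/(8c^2)}\ln^2 n\big)=o(1).$$
The implied constant depends only on $c$, and not on $p$, the centers or the nominal radii (Corollary 3.1).

(ii) If $c<1/2$, there are families of $n^2+1$ balls for which this probability tends to one (Theorem 4.1).

(iii) If $c<1/2$ is rational and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds $r^*$ to within $n^{-1/2}$ with probability $2/3$ for every nominal family (Theorem 4.2).

Thus, in this model and under this complexity assumption, program (1) starts to work at the lowest noise level at which any efficient method can work, including the leading constant. The case $c=1/2$ is left open.

Result (i) rests on a deterministic theorem, proved in Sect. 2, that contains the known conditions for exactness of (1) quoted above. It counts each ball with a weight of at most one, and the weight decays rapidly with the slack of the ball in (1). Section 3 bounds the expected total weight under (2). Section 4 proves (ii) and (iii).

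*Notation.* The norm is Euclidean, $B(a,r)$ is a closed ball, $\Delta_p$ is the unit simplex, and $e_i$ is the $i$-th unit vector. We put $t_+=\max\{t,0\}$ and $f_i(x)=\|x-a_i\|^2-r_i^2$. The column obtained by stacking $x'$ and $x''$ is $(x';x'')$. The standard normal distribution function is $\Phi$.

## 2 A weighted count of balls that guarantees exactness

The aim of this section is to find two antipodal points of $B(y,\sqrt V)$ in $\Omega$. This amounts to finding a long vector in an intersection of slabs, which we do in Sect. 2.1. The criterion for exactness follows in Sect. 2.2.

### 2.1 Long vectors in an intersection of slabs

Counting slabs with Gaussian weights is an idea from discrepancy theory. Lovett and Meka [12] used a random walk to find a partial coloring under a condition of the form $\sum_i e^{-d_i^2/16}\le n/16$. We need a version of their principle without the cube and with the exact Gaussian exponent. We derive it from the optimality conditions of a penalized problem; see [14] for other uses of second-order potential arguments in discrepancy.

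**Lemma 2.1** *Let $v_1,\dots,v_k$ be unit vectors in a Euclidean space $E$, and let $d_1,\dots,d_k\ge0$ and $T>0$. Then the set $Q=\{u\in E:|v_i^Tu|\le d_i,\ i=1,\dots,k\}$ contains a vector $u$ with*

$$
\|u\|^2\ge T\Big(\dim E-\sum_{i=1}^k e^{-d_i^2/(2T)}\Big).
$$

*Proof* By scaling we may take $T=1$. We may also assume that $Q$ is bounded. The function $\psi(z)=\int_0^z(e^{t^2/2}-1)\,t^{-1}dt$ is smooth and satisfies

$$
z\psi'(z)=e^{z^2/2}-1,\qquad \psi''(z)\le e^{z^2/2}.
$$

Let $u$ maximize

$$
F(u)=\tfrac12\|u\|^2-\sum_i e^{-d_i^2/2}\,\psi(v_i^Tu)
$$

over $Q$, and put $z_i=v_i^Tu$ and $\omega_i=e^{(z_i^2-d_i^2)/2}$. Since $tu\in Q$ for $t\in[0,1]$, the derivative of $F(tu)$ at $t=1$ is nonnegative. This gives

$$
\sum_i\omega_i\le\|u\|^2+\sum_ie^{-d_i^2/2}. \tag{3}
$$

Let $J=\{i:|z_i|=d_i\}$, and let $E'$ be the subspace of $E$ orthogonal to all $v_i$ with $i\in J$. If $w\in E'$, then $u+tw\in Q$ for small $|t|$. The second derivative of $F(u+tw)$ at $t=0$ is therefore nonpositive, so

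$$
\|w\|^2\le\sum_{i\notin J}\omega_i(v_i^Tw)^2.
$$

Summing over an orthonormal basis of $E'$ yields $\dim E-|J|\le\dim E'\le\sum_{i\notin J}\omega_i$. As $\omega_i=1$ for $i\in J$, we obtain $\dim E\le\sum_i\omega_i$. Together with (3), this proves the lemma. □

### 2.2 Exactness of the quadratic program

We first record the standard optimality conditions for (1). For $\lambda\in\Delta_p$ put $y(\lambda)=\sum_i\lambda_ia_i$, and define the *slacks* $s_i(\lambda)=-f_i(y(\lambda))-q(\lambda)$. Expanding the squares gives

$$
\sum_i\lambda_if_i(x)=\|x-y(\lambda)\|^2-q(\lambda), \tag{4}
$$

$$
q((1-\mu)\lambda+\mu e_i)=q(\lambda)+\mu s_i(\lambda)+\mu^2\|a_i-y(\lambda)\|^2. \tag{5}
$$

**Lemma 2.2** *A vector $\lambda\in\Delta_p$ solves (1) if and only if $s_i(\lambda)\ge0$ for all $i$. In that case $\lambda_is_i(\lambda)=0$ for all $i$, and $y=y(\lambda)$ is the unique minimizer of $\max_if_i$, with minimum value $-V$. Hence $\Omega$ has nonempty interior if and only if $V>0$, and then $\Omega\subseteq B(y,\sqrt V)$.*

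*Proof* Necessity follows from (5). Conversely, if all slacks are nonnegative, then (4) gives $q(\lambda')\ge-\sum_i\lambda'_if_i(y)\ge q(\lambda)$ for every $\lambda'\in\Delta_p$.

Taking $x=y$ in (4) shows that $\sum_i\lambda_is_i(\lambda)=0$, so every term vanishes and $\max_if_i(y)=-V$. Finally, (4) gives $\max_if_i(x)\ge\|x-y\|^2-V$ for all $x$. The remaining claims follow. □

When $V>0$ and $\lambda$ is optimal, we write $R=\sqrt V$, $b_i=a_i-y$ and $s_i=s_i(\lambda)$.

**Theorem 2.1** *Suppose that $\Omega$ has nonempty interior. Let $\lambda$ solve (1), and choose $j$ with $\lambda_j>0$. Let $P$ be the orthogonal projector onto a subspace $E\subseteq\mathbb R^n$, and let $I=\{i\ne j:Pb_i\ne0\}$. If, for some $\tau>0$,*

$$
\tau+\sum_{i\in I}\exp\Big(-\frac{\tau s_i^2}{8R^2\|Pb_i\|^2}\Big)\le\dim E, \tag{6}
$$

*then $\Omega$ contains two antipodal points of $B(y,R)$, and (1) is exact.*

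*Proof* Apply Lemma 2.1 with $T=R^2/\tau$ and, for $i\in I$,

$$
v_i=\frac{Pb_i}{\|Pb_i\|},\qquad d_i=\frac{s_i}{2\|Pb_i\|}.
$$

By (6), the vector it provides has length at least $R$. Shrinking it, we obtain $u\in E$ with $\|u\|=R$ and $2|b_i^Tu|\le s_i$ for all $i\neq j$.

In particular, $b_i^Tu=0$ whenever $i\ne j$ and $\lambda_i>0$. Since $\sum_i\lambda_ib_i=0$, we also have $b_j^Tu=0$. Therefore, for every $i$,

$$
f_i(y\pm u)=f_i(y)\mp2b_i^Tu+R^2=-s_i\mp2b_i^Tu\le0.
$$

So $y\pm u\in\Omega$, and no ball of radius less than $R$ contains $\Omega$. □

If the centers lie in a hyperplane, then (6) holds with $\tau=1$ and $E$ equal to the normal line, because $I$ is empty. This recovers the exactness results of [2,3,13].

For our purposes the useful case is $E=\mathbb R^n$. Define the *relative slacks*

$$
\delta_i=\frac{s_i}{\|b_i\|^2+R^2}=\frac{r_i^2}{\|a_i-y\|^2+V}-1\ \ge0.
$$

**Corollary 2.1** *If $\Omega$ has nonempty interior and, for some $\tau>0$,*

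$$
\tau+\sum_{i=1}^pe^{-\tau\delta_i^2/2}\le n+1, \tag{7}
$$

*then (1) is exact.*

*Proof* If $b_i\neq0$, then $s_i/(2R\|b_i\|)\ge\delta_i$. The index $j$ contributes exactly $1$ to the sum in (7). Hence (6) holds with $E=\mathbb R^n$. □

For $p\le n$, condition (7) holds with $\tau=1$. But it can also hold for exponentially many balls. If all but at most $n/2$ of the relative slacks are at least $\delta$, then $\tau=n/2$ works whenever $p\le e^{n\delta^2/4}$. For a given $\tau$, the condition can be tested as soon as (1) has been solved.

## 3 Enclosing an intersection of balls with randomly perturbed radii

Perturbing an arbitrary instance at random is the smoothed analysis of Spielman and Teng [16]. Exactness of relaxations for quadratic problems with random matrices was studied in [7,18]. In our setting only the radii are random.

We assume that the $\xi_i$ in (2) are independent, with distribution functions satisfying

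$$
G_i(x+t)\le e^tG_i(x)\qquad(x\in\mathbb R,\ t\ge0). \tag{8}
$$

The Laplace and logistic distributions satisfy (8). Log-Lipschitz conditions of this kind were used by Dadush and Huiberts [9] in their analysis of the simplex method.

The proof removes one ball at a time, as in the sampling lemma of [11] and the threshold arguments of [4]. Let $p\ge2$. Denote by $y^i$ and $V^i$ the center and the value given by (1) when ball $i$ is omitted, and put

$$
\theta_i=\|a_i-y^i\|^2+V^i.
$$

These quantities do not depend on $r_i$, and clearly $V\le V^i$. The next lemma uses the line search familiar from the Frank–Wolfe method [8].

**Lemma 3.1** *(a) If $r_i^2\ge\theta_i$, then $y=y^i$ and $V=V^i$.*

*(b) If $V^i>0$ and $r_i^2<\theta_i$, then every solution $\lambda$ of (1) satisfies $\lambda_i\ge\frac14(1-r_i^2/\theta_i)$.*

*Proof* Let $\lambda'$ be optimal for the family without ball $i$, extended by $\lambda'_i=0$. Then $s_i(\lambda')=r_i^2-\theta_i$, and the other slacks are nonnegative. Part (a) follows from Lemma 2.2.

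For (b), put $h=\theta_i-r_i^2\in(0,\theta_i)$. Since $\|a_i-y^i\|^2\le\theta_i$, identity (5) with $\mu=h/(2\theta_i)$ gives

$$
V\le V^i-\frac{h^2}{4\theta_i}.
$$

On the other hand, $-f_k(y^i)\ge V^i$ for $k\ne i$, and $-f_i(y^i)=V^i-h$. By (4),

$$
V=q(\lambda)\ge-\sum_k\lambda_kf_k(y^i)\ge V^i-\lambda_ih.
$$

Hence $\lambda_i\ge h/(4\theta_i)$. □

**Theorem 3.1 (exactness for any number of balls)** *Let $n$, $p$, the centers and the nominal radii be arbitrary. Let the radii be given by (2), with $\sigma>0$ and independent $\xi_i$ satisfying (8). For every $\tau\in(0,n+1)$, the probability that $\Omega$ has nonempty interior and (1) is not exact is at most*

$$
\frac{4+2/\sigma}{n+1-\tau}\left(1+\sqrt{\frac{\pi}{2\tau\sigma^2}}\;e^{1/(8\tau\sigma^2)}\right). \tag{9}
$$

*Proof* The case $p=1$ is trivial, so let $p\ge2$. If $V^i>0$, define

$$
X_i=\Big(1-\frac{r_i^2}{\theta_i}\Big)_+,\qquad W_i=\exp\left(-\frac\tau2\Big(\frac{r_i^2}{\theta_i}-1\Big)_+^2\right).
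$$

Otherwise set $X_i=W_i=0$. Lemma 3.1(b) shows that, for every outcome,

$$
\sum_iX_i\le4. \tag{10}
$$

If $V>0$, then all $V^i$ are positive and $e^{-\tau\delta_i^2/2}\le W_i$. Indeed, equality holds when $r_i^2\ge\theta_i$, by Lemma 3.1(a), and otherwise $W_i=1$. By Corollary 2.1, the event in the theorem therefore implies

$$
\sum_iW_i>n+1-\tau. \tag{11}
$$

We now compare the means of $W_i$ and $X_i$. Condition on all $\xi_k$ with $k\ne i$, and suppose that $V^i>0$. The number $x=(2\sigma)^{-1}\ln(\theta_i/\bar r_i^2)$ is then fixed, and $r_i^2/\theta_i=e^{2\sigma(\xi_i-x)}$. Write $\mathbb E_i$ for expectation over $\xi_i$. By (8),

$$
\mathbb E_iX_i=\int_0^\infty2\sigma e^{-2\sigma t}G_i(x-t)\,dt\ge\frac{2\sigma}{1+2\sigma}\,G_i(x).
$$

Let $w(t)=e^{-2\tau\sigma^2t^2}$. Since $e^{2\sigma t}-1\ge2\sigma t$, we have $W_i\le w((\xi_i-x)_+)$. Using (8) again and integrating by parts,

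$$
\mathbb E_iW_i\le\int_0^\infty(-w'(t))\,G_i(x+t)\,dt\le G_i(x)\Big(1+\int_0^\infty e^{t-2\tau\sigma^2t^2}dt\Big)\le K\,G_i(x),
$$

where $K$ is the expression in parentheses in (9). Thus

$$
\mathbb E_iW_i\le K\Big(1+\frac1{2\sigma}\Big)\mathbb E_iX_i,
$$

and this also holds when $V^i\le0$. Taking expectations, summing and using (10), we get $\sum_i\mathbb EW_i\le K(4+2/\sigma)$. Markov's inequality applied to (11) completes the proof. □

**Corollary 3.1** *In the setting of Theorem 3.1, let $c>1/2$ and $\sigma\ge c/\sqrt{n\ln n}$. Then the probability that $\Omega$ has nonempty interior and (1) is not exact is $O(n^{-1/2+1/(8c^2)}\ln^2n)$, with a constant depending only on $c$.*

*Proof* For $n\geq3$ take $\tau=n(1-1/\ln n)$. Then

$$
\frac1{8\tau\sigma^2}\le\frac{\ln n}{8c^2}+O(1),\qquad \frac1{\sqrt{\tau\sigma^2}}=O(\sqrt{\ln n}),\qquad \frac{4+2/\sigma}{n+1-\tau}=O(n^{-1/2}\ln^{3/2}n).
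$$

Substitute these bounds in (9). □

For fixed $\sigma$, the choice $\tau=n/2$ in (9) gives the bound $O(1/n)$.

The perturbation need not destroy the interior. Suppose that some $x$ satisfies $\|x-a_i\|<e^{-\eta}\bar r_i$ for all $i$, where $\eta>0$. Under Laplace noise, $x$ remains an interior point with probability at least $1-\frac p2e^{-\eta/\sigma}$. For fixed $\eta$ and $\sigma=c/\sqrt{n\ln n}$, this tends to one whenever $\ln p=o(\sqrt{n\ln n})$.

## 4 Failure and hardness below the threshold

Throughout this section the noise is Laplace, $0<c<1/2$, and

$$
\sigma=\frac c{\sqrt{n\ln n}},\qquad \ell=\sigma\ln n=c\sqrt{\frac{\ln n}{n}}.
$$

Fix a rational $\varepsilon\in(0,1/8)$ with

$$
4c^2(1+6\varepsilon)\le1-2\varepsilon. \tag{12}
$$

Asymptotic notation refers to $n\to\infty$, with constants depending only on $c$ and $\varepsilon$. In Sect. 4.1 we construct a family on which (1) fails. In Sect. 4.2 we add balls that encode an NP-hard problem.

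### 4.1 A family on which the quadratic program fails

Let $0\le N\le\sqrt n$, and write $x=(x';x'')\in\mathbb R^N\times\mathbb R^{n-N}$. Let $g_1,\dots,g_{n^2}$ be independent centered Gaussian vectors in $\mathbb R^{n-N}$ with covariance $n^{-1}I$. Round each coordinate of $g_i$ to the nearest multiple of $n^{-2}$, and call the result $a_i''$. The *base family* consists of the $n^2+1$ balls with centers and nominal radii

$$
a_0=0,\qquad a_i=(0;a_i'')\quad(1\le i\le n^2),\qquad \bar r_i^2=1+\|a_i\|^2\quad(0\le i\le n^2).
$$

**Lemma 4.1** *With probability $1-o(1)$ over the centers and the noise, uniformly in $N$, the perturbed base family has the following properties.*

*(a) We have $r_0^2=1+O(\ell)$, and there is a point $z=(0;z'')$ with $\|z\|^2\le\sigma$ and $\max_if_i(z)\le-1+(6+5\varepsilon)\ell$.*

*(b) Every point $x$ of the intersection with $\|x''\|^2\ge1-2\varepsilon$ satisfies $\|x\|^2\le1-(6+7\varepsilon)\ell$.*

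*Proof* We claim that each of the following events has probability $1-o(1)$.

(A) $|\xi_i|\le3\ln n$ for all $i$.

(B) For all distinct $i,j\ge1$, both $|\|a_i\|^2-1|$ and $|a_i^Ta_j|$ are at most $C\sqrt{\ln n/n}$, where $C$ is an absolute constant.

(C) The set $J=\{i\ge1:\xi_i\le-(\frac32+\varepsilon)\ln n\}$ has at most $n^{(1-\varepsilon)/2}$ elements.

(D) For every unit vector $v\in\mathbb R^{n-N}$ there is $i\ge1$ such that

$$
\xi_i\le-(\tfrac12-4\varepsilon)\ln n,\qquad v^Ta_i''\le-\sqrt{1+6\varepsilon}\,\frac\ell c+\frac3n .
$$

For (A), use $\Pr(|\xi_i|>3\ln n)=n^{-3}$. For (B), use Bernstein's inequality [17, Chap. 2] and a union bound, noting that $N/n\le n^{-1/2}$ and $\|a_i''-g_i\|\le n^{-3/2}$. For (C), apply Markov's inequality with $\mathbb E|J|=\frac12n^{1/2-\varepsilon}$.

To prove (D), fix a unit vector $v$. For large $n$, a given index $i$ satisfies both $\xi_i\le-(\frac12-4\varepsilon)\ln n$ and $v^Tg_i\le-\sqrt{1+6\varepsilon}\,\ell/c$ with probability

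$$
\tfrac12n^{-1/2+4\varepsilon}\,\Phi\big(-\sqrt{(1+6\varepsilon)\ln n}\big)\ge\frac{n^{-1+\varepsilon}}{2\ln n}.
$$

The probability that no index does so is at most $\exp(-n^{1+\varepsilon}/(2\ln n))$. The unit sphere has a $1/n$-net with at most $(3n)^n$ points, so with probability $1-o(1)$ a suitable index exists for every point of the net. On (B) we have $\|a_i\|\le2$. Passing from $g_i$ to $a_i''$, and from the net to the sphere, then costs at most $n^{-3/2}+2/n\le3/n$.

Assume now (A)–(D). Then $r_0^2=e^{2\sigma\xi_0}=1+O(\ell)$. For $i\ge1$, events (A) and (B) give $(1+\|a_i\|^2)(e^{2\sigma\xi_i}-1)=4\sigma\xi_i+o(\sigma)$. Hence, uniformly in $i\geq1$ and $x$,

$$
f_i(x)=\|x\|^2-2a_i^Tx-1-4\sigma\xi_i+o(\sigma). \tag{13}
$$

**(a)** Put $z=6\ell\sum_{j\in J}a_j$. By (B) and (C),

$$
a_i^Tz=6\ell+o(\sigma)\quad(i\in J),\qquad a_i^Tz=o(\sigma)\quad(i\notin J),
$$

and $\|z\|^2=O(\ell^2|J|)=o(\sigma)$.

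For $i\in J$, (13) and (A) give $f_i(z)\le-1+o(\sigma)$. For $i\ge1$ outside $J$, (13) gives $f_i(z)\le-1+(6+4\varepsilon)\ell+o(\sigma)$. Finally, $f_0(z)=\|z\|^2-e^{2\sigma\xi_0}\le-1+6\ell+o(\sigma)$. Since $\sigma=o(\ell)$, part (a) follows.

**(b)** We have $\|x\|\le r_0\le2$, and $\|x''\|\ge2c\sqrt{1+6\varepsilon}$ by (12). Apply (D) to $v=x''/\|x''\|$. The resulting index satisfies

$$
-2a_i^Tx\ge4(1+6\varepsilon)\ell-12/n,\qquad -4\sigma\xi_i\ge(2-16\varepsilon)\ell.
$$

Hence (13) gives $0\ge f_i(x)\ge\|x\|^2-1+(6+8\varepsilon)\ell-o(\sigma)$, which proves (b). □

**Theorem 4.1** *Let $0<c<1/2$. There are nominal families of $n^2+1$ balls in $\mathbb R^n$ such that, under Laplace noise with $\sigma=c/\sqrt{n\ln n}$, the probability that $\Omega$ has nonempty interior and (1) is not exact tends to one.*

*Proof* Take $N=0$. By averaging, we can fix the centers so that the conclusions of Lemma 4.1 hold with probability $1-o(1)$ over the noise. Part (a) and Lemma 2.2 give $V\ge1-(6+5\varepsilon)\ell>0$. For large $n$, part (b) shows that every $x\in\Omega$ satisfies $\|x\|^2\le1-(6+7\varepsilon)\ell$. Thus $(r^*)^2\le V-2\varepsilon\ell$. □

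The base family also shows that Corollary 3.1 is not explained by redundant balls. Events (A) and (B), and hence (13), hold with probability $1-o(1)$ for every fixed $c>0$. On these events the origin is an interior point of $\Omega$, and for each $i\ge1$ the point $-a_i/2$ lies in every ball except the $i$-th. So for $c>1/2$, with probability tending to one, (1) is exact for a family in which $n^2$ balls are all irredundant.

### 4.2 Hardness of the perturbed problem

Inapproximability of quadratic programming and of norm maximization over polytopes goes back to Bellare and Rogaway [5] and Brieden [6]. We need a version with sparse integer constraints and a symmetric witness, and we include its short derivation from label cover.

A *label cover* instance consists of a simple bipartite graph with sides $U$ and $U'$, and a map $\pi_{uv}:\{1,\dots,k\}\to\{1,\dots,k\}$ for each edge $uv$ with $u\in U$. All vertices of $U$ have the same positive degree. A labeling $\alpha:U\cup U'\to\{1,\dots,k\}$ satisfies the edge $uv$ if $\pi_{uv}(\alpha(u))=\alpha(v)$.

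The PCP theorem [1] and parallel repetition [15], in the regular form used in [10], give the following. For every $\gamma>0$ there is a $k$ for which it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which no labeling satisfies more than a fraction $\gamma$ of the edges.

**Lemma 4.2** *For every $\eta\in(0,1)$ there is a constant $k$ for which the following problem is NP-hard. The input consists of integers $1\le M\le N$ and a set $\mathcal W\subseteq\{0,\pm1\}^N$ of vectors with at most $k$ nonzero entries each. With $Q=\{x\in\mathbb R^N:w^Tx\le1\ \forall w\in\mathcal W\}$, one must distinguish between two cases:*

*(Yes) there is $x^*$ with $\pm x^*\in Q$ and $\|x^*\|^2=M$;*

*(No) $\|x\|^2\le2\eta M$ for all $x\in Q$.*

*Proof* Take a label cover instance with $\gamma=\eta^2$. Put $M=|U|$ and $N=kM$, and index the coordinates by pairs $(u,a)$ with $u\in U$ and $1\le a\le k$. Two distinct pairs $(u,a)$ and $(u',a')$ *conflict* if $u=u'$, or if $u$ and $u'$ have a common neighbor $v$ with $\pi_{uv}(a)\ne\pi_{u'v}(a')$.

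Let $\mathcal W$ consist of all nonzero vectors in $\{0,\pm1\}^N$ supported on at most $k$ pairwise conflicting coordinates. This set has polynomial size. A vector lies in $Q$ exactly when its absolute values sum to at most $1$ over each such set of coordinates.

If $\alpha$ satisfies every edge, no two of the pairs $(u,\alpha(u))$ conflict. Their indicator vector serves as $x^*$.

Suppose instead that no labeling satisfies more than a fraction $\eta^2$ of the edges, and let $x\in Q$. For each $u$ we have $\sum_a|x_{u,a}|\le1$, so $\sum_ax_{u,a}^2\le\max_a|x_{u,a}|\le1$. Let $U_1$ be the set of $u$ for which this maximum exceeds $\eta$, and let $\alpha(u)$ attain it. Then

$$
\|x\|^2\le|U_1|+\eta M.
$$

Fix $v\in U'$. As $u$ ranges over the neighbors of $v$ in $U_1$, the label $\pi_{uv}(\alpha(u))$ takes at most $1/\eta$ values. Indeed, choosing one $u$ for each value gives at most $k$ pairwise conflicting coordinates, each larger than $\eta$ in absolute value. Give each $v$ its most frequent value. This satisfies a fraction at least $\eta|U_1|/M$ of all edges. Hence $|U_1|\le\eta M$, and $\|x\|^2\le2\eta M$. □

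In the next theorem, a nominal family is specified by rational centers and rational squared radii. An algorithm receives these data and may read the binary digits of the perturbed radii. It *succeeds* if $\Omega$ has empty interior or if it outputs a number within $n^{-1/2}$ of $r^*$. For $c>1/2$, Corollary 3.1 shows that solving (1) to sufficient accuracy, which takes polynomial time, succeeds with probability $1-o(1)$.

**Theorem 4.2** *Let $c\in(0,1/2)$ be rational, and consider Laplace noise with $\sigma=c/\sqrt{n\ln n}$. Suppose that a randomized polynomial-time algorithm succeeds with probability at least $2/3$, over the noise and its own coins, on every nominal family of at most $2n^2$ balls in $\mathbb R^n$, for all large $n$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof* Take an instance of Lemma 4.2 with $\eta=\varepsilon/128$. Put

$$
n=\max\{N^2,|\mathcal W|,n_0\},\qquad h=4/\lceil\sqrt M\rceil,
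$$

where $n_0$ is a sufficiently large constant. Then $2\le h\sqrt M\le4$. In particular $h\ge2n^{-1/4}$, so $\ell=o(h)$.

Generate the base family for these $n$ and $N$. For each $w\in\mathcal W$, add a ball with center $(-w;0)$ and nominal squared radius $\|w\|^2+1+2h$. There are at most $2n^2$ balls in total.

With probability $1-o(1)$, the conclusions of Lemma 4.1 hold and the noise variables of the added balls are at most $3\ln n$ in absolute value. Assume this from now on. The nominal radii of the added balls are bounded by a constant, so their defining functions satisfy, uniformly in $w$ and $x$,

$$
f_w(x)=\|x\|^2+2w^Tx'-1-2h+o(h). \tag{14}
$$

The point $z$ of Lemma 4.1(a) has $z'=0$, so it lies in the interior of every ball. Thus $\Omega$ has nonempty interior.

**(Yes)** Let $y_0$ and $V_0$ be the center and the value given by (1) for the base family alone. By Lemmas 2.2 and 4.1(a),

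$$
V_0\ge1-(6+5\varepsilon)\ell,\qquad \|y_0\|^2+V_0\le r_0^2=1+o(h).
$$

The point $y_0$ is a convex combination of the base centers, so $y_0'=0$. The vector $u=(\sqrt{V_0/M}\,x^*;0)$ has squared norm $V_0$ and is orthogonal to $y_0$ and to every base center. Hence $f_i(y_0\pm u)=f_i(y_0)+V_0\le0$ for every base ball. By (14),

$$
f_w(y_0\pm u)\le2\sqrt{V_0/M}-2h+o(h)\le-h+o(h)<0.
$$

Thus $y_0\pm u\in\Omega$, and

$$
(r^*)^2\ge1-(6+5\varepsilon)\ell. \tag{15}
$$

**(No)** Suppose that some $x\in\Omega$ has $\|x\|^2>1-(6+7\varepsilon)\ell$. By (14), $w^Tx'\le2h$ for all $w\in\mathcal W$, that is, $x'/(2h)\in Q$. Therefore

$$
\|x'\|^2\le8\eta h^2M\le128\eta=\varepsilon.
$$

It follows that $\|x''\|^2\ge1-2\varepsilon$, which contradicts Lemma 4.1(b). Hence

$$
(r^*)^2\le1-(6+7\varepsilon)\ell. \tag{16}
$$

The bounds on $r^*$ in (15) and (16) differ by at least $\varepsilon\ell=\varepsilon c\sqrt{\ln n/n}$. This exceeds $3n^{-1/2}$ when $n_0$ is large, so a successful run of the algorithm distinguishes the two cases.

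The rounded Gaussian vectors, and the polynomially many digits of the radii that the algorithm reads, can be sampled in polynomial time with total variation error $o(1)$. We thus decide an NP-hard problem in randomized polynomial time with success probability at least $2/3-o(1)$, which is at least $3/5$ for large $n_0$. □
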